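\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=.9in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\lev}{\operatorname{lev}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\List}{\operatorname{List}}
\newcommand{\adv}{\mathbf{a}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Xnp}{\mathbf{X}(n,\mathbf{p})}

\title{\bf Thresholds for Perfect Morse Matchings and Shellability\\ in Random Simplicial Complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

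\begin{document}
\maketitle

\begin{abstract}
Discrete Morse theory simplifies a complex by means of an acyclic matching, and the matching is perfect if it leaves only as many simplices as the homology requires. We ask when the Linial--Meshulam random complex $Y_d(n,p)$ has a perfect matching. Its $(d-1)$st homology vanishes at $p=n^{-1+o(1)}$, and its links become homotopically as connected as possible at $p=n^{-1/2+o(1)}$. We prove that in high dimensions perfect matchings appear polynomially later than both. For $p\le n^{-C(\ln d)^2/d}$, every acyclic matching leaves polynomially many critical $(d-1)$-simplices, whereas for $p\ge(2d\ln n/n)^{1/d}$ the complex is shellable. The thresholds for perfect matchings and for shellability therefore both have the form $n^{-d^{-1+o(1)}}$. In particular, over a polynomial range of densities almost all complexes are homotopy Cohen--Macaulay but not shellable. The lower bound extends to the multi-parameter model.
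\end{abstract}

\section{Introduction}

Homology computations in topological data analysis often begin with discrete Morse theory \cite{forman}. One cancels simplices in pairs along an acyclic matching and keeps only the unpaired, or \emph{critical}, ones. Tem\v{c}inas, Nanda and Reinert \cite{tnr} ask how much this can achieve on a random input, and they study the critical simplex counts of one particular matching, the lexicographical one. Here we consider the best of all acyclic matchings. Our main model is the Linial--Meshulam complex $Y_d(n,p)$, which has the complete $(d-1)$-skeleton on $n$ vertices and contains each $d$-simplex independently with probability $p$. Two questions guide the work:
\begin{enumerate}
\item once the $(d-1)$st homology has vanished, can an acyclic matching certify this by cancelling every $(d-1)$-simplex; and
\item once the topological obstructions to shellability have vanished, is the complex shellable?
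\end{enumerate}
For large $d$ both answers are negative, by a polynomial margin in $p$.

\subsubsection*{The limits of discrete Morse theory}

The group $H_{d-1}(Y_d(n,p))$ vanishes when $p$ is of order $\ln n/n$ \cite{lm,mw,hkp}. From then on a perfect matching has no critical $(d-1)$-simplex. The lexicographical matching is far from this even for constant $p$, since each $(d-1)$-simplex with least vertex $2$ is critical with probability $1-p$. For $d=2$ the fundamental group obstructs every matching until $p=n^{-1/2+o(1)}$ \cite{bhk}. For $d\ge3$ the complex is homotopy equivalent to a wedge of $d$-spheres as soon as its integral $(d-1)$st homology vanishes, so its homotopy type gives no obstruction.

\subsubsection*{Shellability}

A pure $d$-dimensional complex is \emph{homotopy Cohen--Macaulay} if, for $0\le k\le d$, the link of each face with $d-k$ vertices is $(k-1)$-connected. Shellable complexes have this property. Applying \cite{bhk} to a two-dimensional link therefore rules out shellability of $Y_d(n,p)$ for $p\le n^{-1/2-\epsilon}$. Beyond $n^{-1/2+o(1)}$ the homotopy types of the links give no further obstruction, whatever the dimension.

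\subsection*{Main results}

Throughout, $d$ is fixed, and w.h.p.\ means with probability tending to $1$ as $n\to\infty$. The multi-parameter complex $\Xnp$ is defined in Section \ref{sec:prelim}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that the following hold for every $d\ge2$.
\begin{enumerate}
\item If $p\ge(2d\ln n/n)^{1/d}$, then w.h.p.\ $Y_d(n,p)$ is shellable, and hence has a perfect acyclic matching.
\item If $p\le n^{-C_0(\ln d)^2/d}$, then w.h.p.\ every acyclic matching on $Y_d(n,p)$ has more than $n^{1/d^2}$ critical $(d-1)$-simplices. The same is true of $\Xnp$ if $p_1,\dots,p_{d-1}$ are positive constants and $p_d\le n^{-C_0(\ln d)^2/d}$, the other parameters being arbitrary.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:cm}
If $n^{-1/2}(\ln n)^3\le p\le n^{-C_0(\ln d)^2/d}$, then w.h.p.\ $Y_d(n,p)$ is homotopy Cohen--Macaulay, has no perfect acyclic matching, and is not shellable. In particular this holds for $p=n^{-\gamma}$, for every $\gamma\in(0,1/2)$ and all $d\ge d_0(\gamma)$.
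\end{corollary}

Theorem \ref{thm:main} determines the exponent of both thresholds up to a factor $O((\ln d)^2)$. We expect that the exponent is exactly $1/d$, but we do not prove this. Our $C_0$ is large, and in small dimensions the second part of the theorem is trivial.

The lower bound is proved as follows. An acyclic matching builds a subcomplex by elementary expansions. These preserve homology, and each changes the isoperimetric constant by a bounded factor. A matching with few critical $(d-1)$-simplices thus passes through a complex with little homology whose isoperimetric constant is small but bounded away from zero. We show that $Y_d(n,p)$ has no such subcomplex (Theorem \ref{thm:gap}). Such a complex contains a chain with small boundary, and its short cycles have short fillings. We use the fillings to describe the chain with $O((\ln d)^2/d)\cdot\ln n$ bits per simplex, which is too few for a subset of a random complex.

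\subsection*{Related work}

Critical simplex counts of the lexicographical matching are studied in \cite{tnr,tnr2}. Bauer and Rathod \cite{br} show that explicit gradients leave a vanishing proportion of critical simplices in a wide range of multi-parameter complexes. Finding an optimal matching is NP-hard \cite{jp}, and experiments on random $2$-complexes appear in \cite{bl}. The opposite question, whether all $d$-simplices can be cancelled, has threshold of order $1/n$ \cite{al}.

Markstr\"om and Pinto \cite{mp} obtain non-shellability of random pure complexes from disconnected links. In dimension two, cancelling all edges amounts to a bootstrap process started from a spanning tree. Kor\'andi, Peled and Sudakov \cite{kps} analyse it for a star. Cohen Antonir, Peled, Shapira, Tyomkyn and Zhukovskii \cite{cpstz} treat arbitrary trees, mainly in clique complexes, through the fundamental group and a local-to-global principle. In higher dimensions, Lubetzky and Peled \cite{lp} prove that stacked contractions appear in $Y_d(n,p)$ at $p=\Theta(n^{-1/d})$. These last two papers are the closest to ours. We know of no earlier result that excludes perfect matchings or shellings above $n^{-1/2+o(1)}$ in any fixed dimension.

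Several tools below adapt known ideas. Passing through an intermediate scale is in the spirit of Aizenman and Lebowitz \cite{aiz}. Lemma \ref{lem:interior} is a weak form of the lower bound theorem \cite{barnette}, and the closure in Lemma \ref{lem:sparse} follows Shelah and Spencer \cite{ss}. Lemma \ref{lem:delete} is a version of the deletion method of R\"odl and Ruci\'nski \cite{rr}. The greedy argument in Lemma \ref{lem:generate} resembles that of Klein and Ravi \cite{kr}.

\subsection*{Organisation and notation}

Section \ref{sec:prelim} contains definitions and two lemmas on chains. Section \ref{sec:upper} proves the upper bound and the corollary. Section \ref{sec:tools} collects probabilistic tools and reduces the lower bound to Theorem \ref{thm:gap}, which is proved in Sections \ref{sec:structure}--\ref{sec:code}.

Subsets of $[n]=\{1,\dots,n\}$ of sizes $d+1$, $d$ and $d-1$ are called \emph{facets}, \emph{ridges} and \emph{corners}. We write $\tau-x$ and $\tau+x$ for deleting and adding a vertex, and $V(\cdot)$ for the set of vertices of a family of sets. Chains and homology have coefficients in $\mathbb F_2$ unless stated otherwise, and a chain is identified with its support. The constants $C_0,C_1,C_2$ are absolute. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $d$, and $\Ot(\cdot)$ also hides a factor $(\ln n)^{O(1)}$. We always take $n$ large in terms of $d$.

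\section{Topological preliminaries}\label{sec:prelim}

\subsection{First definitions}

To form $\Xnp$, keep each subset of $[n]$ of size $k+1\ge2$ independently with probability $p_k$, keep all vertices, and take the largest simplicial complex consisting of kept sets. Its $d$-skeleton can be coupled to lie in $Y_d(n,p)$ whenever $p_d\le p$. A pure $d$-complex is \emph{shellable} if its facets can be ordered so that each one after the first meets the complex generated by its predecessors in a nonempty union of ridges.

\subsection{Discrete Morse theory}

A \emph{matching} on a complex is a family of disjoint pairs $(\sigma,\tau)$ of simplices with $\sigma\subset\tau$ and $|\tau|=|\sigma|+1$. It is \emph{acyclic} if, in each dimension, its pairs can be listed as $(\sigma_1,\tau_1),(\sigma_2,\tau_2),\dots$ with
\begin{equation}\label{eq:order}
\sigma_j\not\subset\tau_i\quad\text{for } j>i .
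\end{equation}
This is equivalent to the absence of closed gradient paths. The number of critical $k$-simplices is then at least the $k$th Betti number \cite{forman}, and the matching is \emph{perfect} if equality holds for all $k$. A shellable $d$-complex has a perfect acyclic matching whose critical simplices are one vertex and some facets \cite{chari}.

\subsection{Chains and fillings}

A vertex of a $d$-chain $f$ is \emph{interior} if it lies in no ridge of $\partial f$.

\begin{lemma}\label{lem:interior}
Let $f$ be a $d$-chain containing no nonzero cycle. Every set $S$ of interior vertices meets at least $(d+1)|S|/2$ facets of $f$.
\end{lemma}

\begin{proof}
We order $S$ as $u_1,u_2,\dots$. Suppose that $S_i=S\setminus\{u_1,\dots,u_{i-1}\}$ is nonempty, and let $g$ consist of the facets of $f$ meeting $S_i$. Then $\partial g\ne0$, and no ridge meeting $S_i$ lies in $\partial g$. Hence some facet $\phi\in g$ has exactly one vertex in $S_i$; call it $u_i$. Each of the $d$ ridges of $\phi$ through $u_i$ lies in another facet of $f$. Together with $\phi$, this gives $d+1$ distinct facets which contain $u_i$ and at most one other vertex of $S_i$. A facet is counted in this way only for its last two vertices in $S$.
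\end{proof}

For a complex $K$ of dimension at most $d$, let $h(K)$ be the largest number in $[0,1]$ such that $|\partial f|\ge h(K)|f|$ for all $d$-chains $f$ in $K$. If $h(K)>0$, then $K$ has no nonzero $d$-cycle.

\begin{lemma}\label{lem:fill}
Suppose that $h(K)\ge\epsilon>0$ and $\dim H_{d-1}(K)\le\beta$. Let $H$ be a set of corners and let $k\ge1$. There is a set $B$ of at most $5(d+1)k(|H|+\beta)/\epsilon$ ridges of $K$ with the following property. For every $(d-1)$-chain $z$ in $K$ with $|z|\le k$ and $\partial z\subseteq H$, there is a $d$-chain $f$ in $K$ with
\[ |f|\le4k/\epsilon\qquad\text{and}\qquad z+\partial f\subseteq B. \]
\end{lemma}

\begin{proof}
Modulo boundaries, the $(d-1)$-chains with boundary in $H$ form a space of dimension at most $|H|+\beta$. So at most $|H|+\beta$ of the chains $z$ in the statement span all the others modulo boundaries. Let $A_0$ be their union, so that $|A_0|\le k(|H|+\beta)$.

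For a set $A$ of ridges, let $U(A)$ be the union of all $d$-chains in $K$ with boundary in $A$. These chains form a vector space, whose uniformly random element has expected size $|U(A)|/2$. Thus $|U(A)|\le2|A|/\epsilon$. Choose $A\supseteq A_0$ to maximise $|U(A)|-(4/\epsilon)|A\setminus A_0|$. The maximum is nonnegative, which gives $|A|\le2|A_0|$ and $|U(A)|\le4|A_0|/\epsilon$. Let $B$ consist of $A_0$ and all ridges of facets in $U(A)$.

Given $z$, choose $g$ with $z+\partial g\subseteq A_0$. Then $g\subseteq U(A\cup z)$, and maximality gives $|U(A\cup z)\setminus U(A)|\le4k/\epsilon$. The chain $f=g\setminus U(A)$ is as required.
\end{proof}

\section{Shellability and connectivity of links}\label{sec:upper}

The construction uses connectivity of common links, as \cite{bhk} does for $d=2$.

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
We use induction on $d\ge1$. For $d=1$ the claim is the connectivity of the random graph. Let $d\ge2$ and $Y=Y_d(n,p)$. The link of vertex $1$ is distributed as $Y_{d-1}(n-1,p)$, so w.h.p.\ it is pure and shellable. We begin with a shelling of the cone over it. By purity, this cone contains every ridge through $1$.

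For a corner $\rho\not\ni1$, define a graph $G_\rho$ on $[n]\setminus(\rho+1)$ by joining $u$ and $v$ if $(\rho+1-x)+u+v\in Y$ for all $d$ vertices $x\in\rho+1$. Its edges are independent and have probability $p^d\ge2d\ln n/n$, so it is disconnected with probability at most $n^{1-2d+o(1)}$. Hence w.h.p.\ all the graphs $G_\rho$ are connected.

Adding a facet with at most one missing ridge is a valid shelling step. For each $\rho$, the cone contains some ridge $\rho+u$ with $u\ne1$. If $\rho+u$ is present, $\rho+v$ is missing and $uv$ is an edge of $G_\rho$, then $\rho+u+v\in Y$, and its other ridges $\rho-x+u+v$ lie in the cone. We may therefore add this facet. By connectivity we obtain all ridges in this way, and then we add the remaining facets in any order.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cm}, given Theorem \ref{thm:main}]
The link of a face with $d-k$ vertices is distributed as $Y_k(n-d+k,p)$. At density $p_0=(5\ln n/n)^{1/2}$ this complex is w.h.p.\ $(k-1)$-connected. For $k=0$ this only says that it is nonempty, and for $k=1,2$ it follows from the preceding proof. For $k\ge3$ it follows from the Hurewicz theorem and the result of \cite{hkp} that w.h.p.\ $H_{k-1}(Y_k(n,p);\mathbb Z)=0$ for $p\ge80k\ln n/n$.

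The property is increasing, and the link at density $p$ contains a union of at least $(\ln n)^2$ independent copies at density $p_0$. So it fails with probability at most $2^{-(\ln n)^2}$. A union bound over faces shows that $Y_d(n,p)$ is w.h.p.\ homotopy Cohen--Macaulay. A perfect matching, or a shelling, would then give an acyclic matching with no critical ridge, contrary to Theorem \ref{thm:main}(2).
\end{proof}

\section{Probabilistic tools}\label{sec:tools}

Put
\[ \alpha=C_0(\ln d)^2/d,\qquad \delta=d^{-2}. \]
If $\alpha>1$, the complexes in Theorem \ref{thm:main}(2) w.h.p.\ have $\Omega(n^d)$ ridges but only $o(n^d)$ facets and corners, and the claim is immediate. We therefore assume $\alpha\le1$. By taking $C_0$ large, we may then assume that $d$ exceeds any given absolute constant. From now on $p=n^{-\alpha}$ and $Y=Y_d(n,p)$, and we also write $Y$ for its set of facets.

\subsection{Sparsity and deletion}

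Call $Y$ \emph{sparse} if every set of $v\le n^{3\delta}$ vertices contains at most $dv/20$ of its facets. Let $Y'\subseteq Y$ and $A\subseteq[n]$. A set $S\subseteq[n]\setminus A$ of at most $d^{13}$ vertices is \emph{anchored} if every $S'\subseteq S$ meets at least $d|S'|/10$ facets of $Y'$ contained in $A\cup S$. Let $\cl_{Y'}(A)$ be the union of $A$ and all anchored sets.

\begin{lemma}\label{lem:sparse}
W.h.p.\ $Y$ is sparse. If $Y$ is sparse and $|A|\le n^{2\delta}$, then $|\cl_{Y'}(A)|\le2|A|$.
\end{lemma}

\begin{proof}
Let $k=\lfloor dv/20\rfloor+1\ge v$. The probability that some $v$-set contains $k$ facets is at most
\[ n^v(ev^{d+1}p/k)^k\le n^v(en^{3/d-\alpha})^{dv/20}\le n^{-v}, \]
and we sum over $v\ge1$. For the second claim, add the anchored sets to $A$ one at a time. When the current set has $v$ vertices, it contains at least $d(v-|A|)/10$ facets. If $v\le n^{3\delta}$, sparsity gives $v\le2|A|$. Each step adds at most $d^{13}$ vertices, so this bound persists.
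\end{proof}

\begin{lemma}\label{lem:delete}
Let $\cA_1,\dots,\cA_M$ be fixed sets of facets, where $M\le n^{d+1}$, and let $t>0$. With probability at least $1-e^{1-t}$ there is a set $X$ with $|X|\le2t$ and
\[ |(\cA_i\cap Y)\setminus X|\le4p|\cA_i|+(\ln n)^2\qquad\text{for all }i. \]
\end{lemma}

\begin{proof}
A binomial variable $Z$ satisfies $\mathbb E e^Z\le e^{2\mathbb EZ}$. By Markov's inequality and a union bound, with probability at least $1-(1+1/M)^Me^{-t}$ every $I\subseteq[M]$ satisfies
\[ \Big|Y\cap\bigcup_{i\in I}\cA_i\Big|\le t+\sum_{i\in I}\big(2p|\cA_i|+\ln M\big). \]
Start with $X=\varnothing$, and as long as some $i$ violates the conclusion, add $\cA_i\cap Y$ to $X$. If $I$ is the set of indices used, then $|X|\ge\sum_{i\in I}(4p|\cA_i|+(\ln n)^2)$. The display now gives $|X|\le t+|X|/2$.
\end{proof}

\subsection{Reduction to an isoperimetric gap}

\begin{theorem}\label{thm:gap}
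W.h.p.\ $Y$ has no subcomplex $K$ with $\dim H_{d-1}(K)\le n^\delta$ and $d^{-4}\le h(K)\le d^{-2}$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}(2), given Theorem \ref{thm:gap}]
The Linial--Meshulam complex is a special case of $\Xnp$, so we treat the latter, coupled so that its $d$-skeleton lies in $Y$. Let $V_0$ consist of the first $\lfloor n^\delta\rfloor$ vertices. By Chebyshev's inequality, w.h.p.\ there are $\Omega(n^{\delta(d+1)})$ facets $\tau\subseteq V_0$ whose boundary lies in $\Xnp$. These boundaries cover $\Omega(n^{\delta d})$ ridges. Assume this, that $Y$ is sparse, and that Theorem \ref{thm:gap} applies.

Suppose that an acyclic matching has at most $n^\delta$ critical ridges. List its ridge--facet pairs $(\sigma_1,\tau_1),\dots,(\sigma_r,\tau_r)$ as in \eqref{eq:order}. Let $K_0$ be the $(d-1)$-skeleton with all the $\sigma_i$ removed, and let $K_t=K_{t-1}\cup\{\sigma_t,\tau_t\}$. By \eqref{eq:order} one dimension lower, the ridges matched with corners have linearly independent boundaries. Hence $\dim H_{d-1}(K_0)\le n^\delta$. Each $K_t$ is a complex which collapses to $K_{t-1}$, so the same bound holds for all $t$.

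We claim that $h(K_r)\le d^{-2}$. Otherwise apply Lemma \ref{lem:fill} with $H=\varnothing$, $k=d+1$ and $\epsilon=d^{-2}$, obtaining a set $B$ of size $O(n^\delta)$. For each $\tau$ as above we get a chain $f$ with $\partial\tau+\partial f\subseteq B$. By Lemma \ref{lem:interior}, $V(f)\subseteq\cl_Y(V_0\cup V(B))$. Every ridge of $\tau$ outside $B$ therefore lies in a facet of $Y$ inside this closure. By Lemma \ref{lem:sparse} there are only $O(n^\delta)$ such facets, which is a contradiction.

Next, $h(K_t)\ge h(K_{t-1})/(d+2)$. Indeed, if a chain $f$ in $K_t$ contains $\tau_t$, then $\sigma_t\in\partial f$. Thus $|\partial(f+\tau_t)|\le(d+1)|\partial f|$, and
\[ h(K_{t-1})|f|\le1+(d+1)|\partial f|\le(d+2)|\partial f|. \]
Since $h(K_0)=1$, the first $K_t$ with $h(K_t)\le d^{-2}$ has $h(K_t)\ge d^{-4}$. This contradicts Theorem \ref{thm:gap}.
\end{proof}

\section{The structure of a chain with small boundary}\label{sec:structure}

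This section is deterministic. Suppose that $Y$ is sparse and contains a complex $K$ of the kind excluded by Theorem \ref{thm:gap}. Fix a nonzero $d$-chain $c$ in $K$ with
\[ m=|c|,\qquad|\partial c|\le m/d^2 . \]
By Lemma \ref{lem:interior}, $|V(c)|\le2m/(d+1)+d|\partial c|\le3m/d$. Sparsity then forces $|V(c)|>n^{3\delta}$, so
\begin{equation}\label{eq:mlarge}
m>n^{3\delta}.
\end{equation}

For each ridge, pair up the facets of $c$ containing it, leaving one unpaired if the ridge is in $\partial c$. For $x\in\tau\in c$, let $\tau^x$ be the partner of $\tau$ at the ridge $\tau-x$, if there is one. It contains all vertices of $\tau$ except $x$. Joining partners gives a simple graph $G$ on $c$ of maximum degree at most $d+1$. Since $K$ has no nonzero $d$-cycle, each component of $G$ has a facet which is unpaired at some ridge. So $G$ has at most $m/d^2$ components.

\subsection{Levels and advice}

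The \emph{degree} of a ridge or corner of $c$ is the number of facets of $c$ containing it. Put $I=\lceil(\ln n)^{1/3}\rceil$, $W=e^I$ and $\Lambda=W^I$. Then $W$ exceeds every fixed power of $\ln n$, and $\Lambda=n^{o(1)}$. For $i\in[I]$, consider the thresholds $D_0=1$ and $D_j=W^i\Lambda^{j-1}$ for $j\ge1$. The sets $\bigcup_{j\ge1}[D_j/W,D_j)$ are disjoint for different $i$. We can thus fix $i$ so that at most $(d+1)m/I=o(m)$ facets of $c$ have a ridge whose degree lies in this set.

The \emph{level} $\lev(\cdot)$ of a ridge or corner of $c$ is the $j$ for which its degree lies in $[D_j,D_{j+1})$. Levels are at most $J=\lfloor\ln n\rfloor$. The level of a corner is at least that of any ridge of $c$ containing it. Let $F_j$ be the set of ridges of level $j$, and $H_j$ the set of corners of level greater than $j$. Double counting gives $|F_j|=O(m/D_j)$ and $|H_j|=O(m/D_{j+1})$, and also that
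\begin{equation}\label{eq:light}
\text{a corner of level $j$ lies in at most $2\Lambda$ ridges of $F_j$.}
\end{equation}

Apply Lemma \ref{lem:fill} to $K$ with $\epsilon=d^{-4}$. Let $B_j$ be the set it gives for $(H,k)=(H_j,d)$, and $B_*$ the set it gives for $(H,k)=(\varnothing,2d^7)$. For $0\le\ell\le J$ define the \emph{advice}
\[ \adv_\ell=\big((F_j)_{\ell<j\le J},\,(B_j)_{\ell\le j\le J},\,B_*\big). \]
Its size $\|\adv_\ell\|$, the sum of the sizes of these sets, satisfies
\begin{equation}\label{eq:advice}
\|\adv_\ell\|=\Ot(m/D_{\ell+1}+n^\delta).
\end{equation}

Call a ridge \emph{huge} if its degree exceeds $m/(n^\delta W)$. There are at most $n^{\delta+o(1)}$ huge ridges. A facet is determined by two of its ridges, so by \eqref{eq:mlarge} only $o(m)$ facets have two huge ridges.

\begin{lemma}\label{lem:few}
Let $Z_0,\dots,Z_J$ be sets of ridges with $|Z_\ell|=\Ot(m/D_{\ell+1}+n^\delta)$, uniformly in $\ell$. Then $o(m)$ facets of $c$ have a ridge $\sigma$ which is not huge and lies in $Z_{\lev(\sigma)}$.
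\end{lemma}

\begin{proof}
After discarding $o(m)$ facets, each such ridge of level $\ell$ has degree at most $\min(D_{\ell+1},m/n^\delta)/W$. The number of facets left to count is thus $\Ot(m/W)$.
\end{proof}

Let $E_1$ consist of the facets of $c$ which are unpaired at some ridge, or have two huge ridges, or have a non-huge ridge $\sigma\in B_*\cup\bigcup_{j\ge\lev(\sigma)}B_j$. Then $|E_1|\le m/d^2+o(m)$.

\subsection{Ripe sets}

Let $x,y$ be distinct vertices of $\tau\in c$. If $\tau^x$ exists and $\lev(\tau-x-y)=\lev(\tau-y)=j$, we call $\tau^x\to\tau$ a \emph{$y$-arc of level $j$}. By \eqref{eq:light}, the tail of such an arc and the set $F_j$ leave only $n^{o(1)}$ possibilities for its head. The ridge $\tau^x-y$ also contains the corner $\tau-x-y$, so
\begin{equation}\label{eq:tail}
\lev(\tau^x-y)\le\lev(\tau-y)\quad\text{for every $y$-arc }\tau^x\to\tau.
\end{equation}
Put
\[ \kappa=\frac{d}{4\log_2d},\qquad N=\Big\lfloor\frac{d}{C_1(\ln d)^2}\Big\rfloor, \]
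where $C_1$ is fixed in Lemma \ref{lem:colour}. The constant $C_0$ is chosen last.

\begin{definition}
A nonempty set $P\subseteq c$ is \emph{$y$-closed} if all its facets contain $y$ and no $y$-arc enters $P$. A set $P\subseteq c\setminus E_1$ with $1\le|P|\le N$ is \emph{ripe} if it is $y$-closed for at least $d/4+\kappa\log_2|P|$ vertices $y$.
\end{definition}

The number of vertices required here is at most $d/2$. For the rest of this section let $P$ be an inclusion-minimal ripe set, and let $\cV$ be the set of $y$ for which it is $y$-closed. By minimality $P$ is connected in $G$. Minimality also gives the following:
\begin{equation}\label{eq:expand}
\text{if $\varnothing\ne A\subseteq P$ and $|A|\le|P|/2$, then for more than $\kappa$ vertices $y\in\cV$ a $y$-arc enters $A$ from $P\setminus A$.}
\end{equation}
For $y\in\cV$ define
\[ \ell_y=\min_{\tau\in P}\lev(\tau-y),\qquad P_y=\{\tau\in P:\lev(\tau-y)=\ell_y\},\qquad z_y=\{\tau-y:\tau\in P_y\}. \]
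By \eqref{eq:tail}, a $y$-arc of level $\ell_y$ with head in $P$ has both ends in $P_y$.

\begin{lemma}\label{lem:relcycle}
For every $y\in\cV$ we have $\partial z_y\subseteq H_{\ell_y}$.
\end{lemma}

\begin{proof}
A corner $\phi$ of a ridge of $z_y$ has level at least $\ell_y$. Suppose that its level is $\ell_y$. The ridges of $z_y$ through $\phi$ correspond to the facets $\tau=\phi+y+x$ of $P_y$. For each of these, $\tau^x\to\tau$ is a $y$-arc of level $\ell_y$, so $\tau^x\in P_y$. These facets are thus paired with one another at the ridge $\phi+y$, and $\phi\notin\partial z_y$.
\end{proof}

Let $\ell^*$ be the least integer such that $\cV^*=\{y\in\cV:\ell_y\le\ell^*\}$ has at least $\kappa/2$ elements. An arc between facets of $P$ is \emph{free} if its level exceeds $\ell^*$. Let $n_y$ be the least number of $(d+1)$-subsets of $[n]-y$ such that every ridge of $z_y$ lies in one of them. Put
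\[ \nu=\sum_{y\in\cV^*}n_y,\qquad\text{so that}\quad\kappa/2\le\nu\le d^2. \]
The next two lemmas show that $P$ is generated by much fewer than $\nu$ vertices, yet forces about $\nu$ further facets to lie in $Y$.

\begin{lemma}\label{lem:generate}
There are a facet $\rho\in P$, a set $R$ of vertices with $|R|+1\le C_2\nu(\ln d)^2/d$, and an ordering of $P$ starting with $\rho$, such that each later facet is the head of a free arc from an earlier facet or lies in the union of $R$ and an earlier facet.
\end{lemma}

\begin{proof}
For a $(d+2)$-set $\omega$, let $P(\omega)$ be the set of facets of $P$ inside $\omega$. Say that $\omega$ \emph{splits} $A\subseteq P$ if $P(\omega)$ meets both $A$ and $P\setminus A$. We build a multiset $\mathcal W$ of at most $2\nu$ such sets.

For each $y\in\cV$ with $\ell_y=\ell^*$, take a cover $\phi_1,\dots,\phi_{n_y}$ of $z_y$ as in the definition of $n_y$. Put the sets $\phi_i+y$ into $\mathcal W$, and partition $P_y$ into $n_y$ groups, the $i$th contained in $P(\phi_i+y)$. Contract the groups and choose a spanning forest of the undirected graph formed on them by the $y$-arcs of level $\ell^*$. For each of its fewer than $n_y$ edges, put the union of the two facets of the corresponding arc into $\mathcal W$. If a $y$-arc of level $\ell^*$ enters $A$, one of the sets chosen for $y$ splits $A$. Fewer than $\kappa/2$ vertices $y\in\cV$ have $\ell_y<\ell^*$, so \eqref{eq:expand} gives:
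\begin{equation}\label{eq:split}
\text{if $\varnothing\ne A\subseteq P$, $|A|\le|P|/2$ and no free arc enters $A$, then at least $\kappa/2$ members of $\mathcal W$ split $A$.}
\end{equation}

Let $\Gamma$ be the digraph of free arcs on $P$. To \emph{buy} $\omega$ is to add to $\Gamma$ all arcs between facets of $P(\omega)$. A \emph{source} is a strong component of $\Gamma$ with no entering arc. After a purchase, each source contains a source from before it. We make purchases until only one source is left.

All sources but at most one have size at most $|P|/2$. By \eqref{eq:split} and a random choice, there are at most $s=\lceil4\nu\ln(2N)/\kappa\rceil$ members of $\mathcal W$ which between them split all these small sources. Buy them. Now each source but at most one contains a whole nonempty set $P(\omega)$ with $\omega$ bought, so at most $s+1$ sources remain.

Suppose that the sources are $A_1,\dots,A_r$ with $r\ge2$. Let $U_i(t)$ be the set of facets of $P$ from which $A_i$ can be reached after at most $t$ further purchases. Let $t_i\in[1,\infty]$ be the least $t$ for which $U_i(t)$ meets another source. A facet in $\bigcup_{t<t_i}U_i(t)$ is reachable in $\Gamma$ from no source except $A_i$. These $r$ unions are therefore disjoint, and at least $r-1$ of them have size at most $|P|/2$.

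For those $i$ and for $t<t_i$, no arc of $\Gamma$ enters $U_i(t)$. So at least $\kappa/2$ members $\omega$ split $U_i(t)$, and each of them has $P(\omega)\subseteq U_i(t+1)$. In particular $t_i$ is finite, and distinct pairs $(i,t)$ with $0\le t\le t_i-2$ give distinct members of $\mathcal W$. Hence some $i$ has $t_i\le1+4\nu/(\kappa(r-1))$. With $t_i$ purchases we make $A_i$ reachable from another source, which lowers the number of sources.

In total we buy at most $2s+(4\nu/\kappa)(1+\ln N)$ sets. As $\nu\ge\kappa/2$, this is at most $C_2\nu(\ln d)^2/d-1$ for an absolute constant $C_2$. Take $\rho$ in the last source, and order $P$ by a search of $\Gamma$ from $\rho$. For each bought $\omega$, put into $R$ the vertex of $\omega$ missing from the first facet of $P(\omega)$.
\end{proof}

For a $(d-2)$-chain $\gamma$ and a set $B$ of ridges, let $q(\gamma,B)$ be the first chain, in some fixed order, which consists of at most $d^7$ ridges of $B$ and has boundary $\gamma$. If there is none, let $q(\gamma,B)=\varnothing$. For $y\in\cV^*$ put $q_y=q(\partial z_y,B_{\ell_y})$. By Lemma \ref{lem:relcycle} and the choice of $B_{\ell_y}$, some chain $z_y+\partial f$ with $|f|\le4d^5$ lies in $B_{\ell_y}$. Therefore $\partial q_y=\partial z_y$. By the choice of $B_*$, we can now fix a $d$-chain $f_y$ in $K$ with
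\begin{equation}\label{eq:fy}
|f_y|\le8d^{11},\qquad z_y+q_y+\partial f_y\subseteq B_*.
\end{equation}
In particular $|V(f_y)|\le d^{13}$.

\begin{lemma}\label{lem:tests}
There are $\lceil\nu/2\rceil$ distinct facets of $K$, called the \emph{tests} of $P$, with the following property. For each test $\phi$ there are $y,y'\in\cV^*$ and $\tau\in P_y$ such that $\tau-y$ is not huge,
\[ \tau-y\subset\phi,\qquad y\notin\phi,\qquad\phi\in f_{y'},\qquad\ell_{y'}\ge\ell_y. \]
We call $\ell_y$ the level of the test.
\end{lemma}

\begin{proof}
Consider the pairs $(\tau,y)$ with $y\in\cV^*$ and $\tau\in P_y$. Discard the at most $N$ pairs with $\tau-y$ huge. Let $(\tau,y)$ be a remaining pair and let $y'\in\cV^*$ have $\ell_{y'}\ge\ell_y$. Since $\tau\notin E_1$, the ridge $\tau-y$ is not in $q_{y'}\cup B_*$. By \eqref{eq:fy}, it lies in $\partial f_{y'}$ exactly when it lies in $z_{y'}$, that is, when $y'=y$.

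If $\tau\notin f_y$, it follows that $f_y$ has a facet $\phi\ne\tau$ through $\tau-y$. For each $\tau$, consider the remaining pairs $(\tau,y)$ with $\tau\in f_y$, if any, and discard one of them, $(\tau,y')$, with $\ell_{y'}$ largest. For each of the others, $\tau\in f_{y'}$ and $\tau-y\notin\partial f_{y'}$, so $f_{y'}$ has a facet $\phi\ne\tau$ through $\tau-y$.

At most $2N$ pairs were discarded. The facets found for $y$ omit $y$ and contain all other common vertices of $P$, so different $y$ give different facets. By the definition of $n_y$ we have found at least $\nu-2N\ge\nu/2$ distinct facets.
\end{proof}

All choices made in this section are from now on regarded as functions of $Y$.

\section{Short lists of vertices}\label{sec:lists}

We now attach to each ridge a short list of vertices, in such a way that a ridge of the facet $\rho$ from Lemma \ref{lem:generate} lists the missing vertex. The lists are obtained by starting from all candidates and checking one test at a time.

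Independently of $Y$, colour all $(d+1)$-subsets of $[n]$ independently. The colours $0$ and $-1$ have probability $1/3$ each, and the colours $1,\dots,d^3$ have probability $1/(3d^3)$ each. Write $\chi$ for the colouring and $Y^{(i)}$ for the facets of $Y$ of colour $i$. The lists will not depend on $Y^{(0)}$.

\subsection{Construction}

In this subsection $\adv_0=((F_j),(B_j),B_*)$ is an \emph{arbitrary} tuple of sets of ridges, with truncations $\adv_\ell$ as before. For a set $A$ of vertices, define $\cN_\ell(A)$ in three steps.
\begin{enumerate}
\item Repeat $N$ times: for every $j>\ell$ and every corner inside the current set that lies in at most $2\Lambda$ ridges of $F_j$, add the vertices of those ridges.
\item For every $j\ge\ell$ and every chain $\gamma$ of at most $d^2$ corners inside the set from step 1, add $V(q(\gamma,B_j))$. Add $V(B_*)$ as well.
\item Apply $\cl_{Y^{(-1)}}$.
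\end{enumerate}
If the result has more than $n^{2\delta}$ vertices, replace it by $\varnothing$. Thus $\cN_\ell(A)$ contains at most $n^{3/d}$ sets of size $d+1$, and it depends only on $A$, $\adv_\ell$ and $Y^{(-1)}$. In the setting of Section \ref{sec:structure}, with $|A|=O(1)$, the first two steps give $O(n^\delta)$ vertices, so by Lemma \ref{lem:sparse} no replacement occurs.

A \emph{schedule} consists of integers $b,g\in[d^2]$, distinct colours $i_1,\dots,i_g\in[d^3]$ and levels $J\ge l_1\ge\dots\ge l_g\ge0$. There are $\Ot(1)$ schedules. Given one, we define sets $\cL_0(\sigma)\supseteq\dots\supseteq\cL_g(\sigma)$ for all ridges $\sigma$, starting from $\cL_0(\sigma)=[n]^b$.

At step $k$, for $\mathbf x=(x_1,\dots,x_b)$, let $\Phi_k(\sigma,\mathbf x)$ be the family of $(d+1)$-sets $\phi$ of colour $i_k$ with
\[ x_1\in\phi\subseteq\cN_{l_k}(\sigma\cup\{x_1,\dots,x_b\}). \]
Let $w_\sigma(\phi)$ be the proportion of $\mathbf x\in\cL_{k-1}(\sigma)$ with $\phi\in\Phi_k(\sigma,\mathbf x)$, or $0$ if $\cL_{k-1}(\sigma)$ is empty. For $1\le j\le b\log_2n+1$ put $\cA_{\sigma,j}=\{\phi:w_\sigma(\phi)>2^{-j}\}$. The weights $w_\sigma$ sum to at most $n^{3/d}$, so $|\cA_{\sigma,j}|\le2^jn^{3/d}$. Let $X_k$ be a smallest subset of $Y^{(i_k)}$, with ties broken by a fixed order, such that
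\begin{equation}\label{eq:X}
|(\cA_{\sigma,j}\cap Y)\setminus X_k|\le4p|\cA_{\sigma,j}|+(\ln n)^2\qquad\text{for all }\sigma,j.
\end{equation}
A facet $\phi\in Y\setminus X_k$ with $w_\sigma(\phi)>p$ is \emph{reported} for $\sigma$. Let $\cL_k(\sigma)$ consist of the $\mathbf x\in\cL_{k-1}(\sigma)$ for which $\Phi_k(\sigma,\mathbf x)$ contains a facet $\phi\in Y\setminus X_k$ with $w_\sigma(\phi)\le p$.

Put $j_0=\lceil\log_2(1/p)\rceil$. By \eqref{eq:X} with $j=j_0$, at most $\Ot(n^{3/d})$ facets are reported for $\sigma$. Every nonzero weight is at least $n^{-b}$. Grouping the weights at most $p$ into dyadic intervals therefore gives
\begin{equation}\label{eq:shrink}
|\cL_k(\sigma)|\le|\cL_{k-1}(\sigma)|\sum_{j_0\le j\le b\log_2n+1}2^{1-j}\big(4p\,2^jn^{3/d}+(\ln n)^2\big)\le n^{-\alpha/2}|\cL_{k-1}(\sigma)|.
\end{equation}

\begin{definition}
The set $\List(\sigma)$ consists of the vertices of all facets reported for $\sigma$, at any step of any schedule, and the vertices of all ridges of $F_j$, $j\ge1$, through a corner of $\sigma$ that lies in at most $2\Lambda$ ridges of $F_j$.
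\end{definition}

We always have $|\List(\sigma)|\le n^{4/d}$, and the lists are determined by $\adv_0$, $\chi$ and $Y\setminus Y^{(0)}$.

\begin{lemma}\label{lem:X}
W.h.p.\ over $Y$ and $\chi$, every advice, schedule and step $k$ satisfy $|X_k|\le2(d+2)(\|\adv_{l_k}\|+1)\ln n$.
\end{lemma}

\begin{proof}
Fix $\chi$, the schedule and $k$. The levels are non-increasing, so the sets $\cA_{\sigma,j}$ at step $k$ are determined by $\adv_{l_k}$ and by the facets of $Y$ of colours $-1,i_1,\dots,i_{k-1}$. All their members have colour $i_k$. Condition on the facets of $Y$ of all other colours, and apply Lemma \ref{lem:delete} with $t=(d+2)(s+1)\ln n$, where $s=\|\adv_{l_k}\|$. There are at most $n^{(d+1)s}$ choices of $\adv_{l_k}$ of size $s$. The sum of the failure probabilities over all advice, schedules and steps is $\Ot(n^{-d-2})$.
\end{proof}

\subsection{Ripe sets are detected}

Return to the setting of Section \ref{sec:structure}, with the advice defined there. A minimal ripe set $P$ is \emph{well coloured} if
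\begin{enumerate}
\item[(a)] at least $\nu/16$ of its tests have pairwise distinct colours in $[d^3]$; and
\item[(b)] for each $y\in\cV^*$, every set $S$ of interior vertices of $f_y$ meets at least $d|S|/10$ facets of $f_y$ of colour $-1$.
\end{enumerate}
Let $E_2$ be the union of the minimal ripe sets which are not well coloured.

\begin{lemma}\label{lem:colour}
If $C_1$ is large enough, then $|E_2|\le m/d^2$ with probability at least $1/2$ over $\chi$.
\end{lemma}

\begin{proof}
Expose the colours of the at most $d^2$ tests of $P$ in turn. Each receives a new colour in $[d^3]$ with conditional probability at least $1/4$. By Chernoff's bound, (a) fails with probability at most $e^{-\nu/64}\le e^{-\kappa/128}$. By Lemma \ref{lem:interior} and Chernoff's bound, (b) fails with probability at most
\[ (d+1)\sum_{s\ge1}\big(d^{13}e^{-d/75}\big)^s\le e^{-\kappa/128}. \]
A facet lies in at most $(d+1)^{2N}$ connected subsets of $G$ of size at most $N$. This is at most $e^{\kappa/256}$ when $C_1$ is large. Hence $\mathbb E|E_2|\le2me^{-\kappa/256}\le m/(2d^2)$, and Markov's inequality applies.
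\end{proof}

Let $E_3$ consist of the facets of $c$ with a non-huge ridge $\sigma$ that lies in a member of $X_k$, for some schedule and step with $l_k=\lev(\sigma)$. If the conclusion of Lemma \ref{lem:X} holds, then $|E_3|=o(m)$ by \eqref{eq:advice} and Lemma \ref{lem:few}.

\begin{proposition}\label{prop:list}
Let $P$ be a minimal ripe set disjoint from $E_2\cup E_3$, and let $\rho$ be as in Lemma \ref{lem:generate}. All but at most one of the vertices $x$ common to the facets of $P$ satisfy $x\in\List(\rho-x)$.
\end{proposition}

\begin{proof}
Take a family of tests as in (a). Each omits exactly one common vertex of $P$. So all but at most one common vertex $x$ lie in at least half of these tests. Fix such an $x$. List the tests in the family containing it as $\phi_1,\dots,\phi_g$, with non-increasing levels; here $g\ge\nu/32$. Their colours and levels, with $b=|R|+1$, form a schedule. Let $\sigma=\rho-x$, and let $\mathbf x$ consist of $x$ followed by the vertices of $R$.

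We check that $\phi_k\in\Phi_k(\sigma,\mathbf x)$. The construction of $\cN_{l_k}$ starts from $\rho\cup R$, and $l_k\le\ell^*$. By Lemma \ref{lem:generate} and \eqref{eq:light}, step 1 produces all of $V(P)$. Let $\phi_k\in f_{y'}$ with $\ell_{y'}\ge l_k$, as in Lemma \ref{lem:tests}. Step 2 adds $V(q_{y'})$ and $V(B_*)$, so by \eqref{eq:fy} the current set contains $V(\partial f_{y'})$. The remaining vertices of $f_{y'}$ are interior, and by (b) they are added in step 3. This proves the claim.

Also $\phi_k\in Y$, and $\phi_k\notin X_k$ because $P$ avoids $E_3$. If no $\phi_k$ were reported at step $k$, we would have $\mathbf x\in\cL_g(\sigma)$. But for $C_0>64C_2$,
\[ g\alpha/2\ge C_0\nu(\ln d)^2/(64d)>b, \]
so $\cL_g(\sigma)$ is empty by \eqref{eq:shrink}. Thus some $\phi_k$ is reported, and it contains $x$.
\end{proof}

\section{Proof of the isoperimetric gap}\label{sec:code}

Continue in the setting of Section \ref{sec:structure}. Assume the conclusion of Lemma \ref{lem:X} and that $|E_2|\le m/d^2$. Then $E=E_1\cup E_2\cup E_3$ has at most $3m/d^2$ facets.

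\subsection{Ordering the facets}

We grow a set $S\subseteq c$ of \emph{solved} facets. Each of them, apart from a few roots, has a \emph{parent}, which is a neighbour in $G$ solved earlier.

Take $E$, a random subset of $c$ of density $(\ln d)/d$, and all facets with no neighbour in that subset. Facets outside $E$ have $d+1$ neighbours, so for some outcome this dominating set has at most $3m(\ln d)/d$ elements. If it meets a component of $G$ in a disconnected set, two of the pieces can be joined by adding at most two facets. We thus obtain a dominating set $S_0\supseteq E$ of size at most $9m(\ln d)/d$ which is connected within each component of $G$. Start with $S=S_0$, using rooted spanning trees to assign parents. There are at most $m/d^2$ roots.

For $\tau\notin S$ and $x\in\tau$, the step from $\tau^x$ to $\tau$ is
\begin{itemize}
\item \emph{listed} if $x\in\List(\tau-x)$;
\item \emph{witnessed} if some $y\in\tau-x$ has $\lev(\tau-x-y)=0$ and $\tau^y\in S$.
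\end{itemize}
By \eqref{eq:light}, every arc of positive level into such a $\tau$ is a listed step. A \emph{derivation} of $Q\subseteq c\setminus S$ from $a\in Q$ is an ordering of $Q$ starting with $a$, in which each later $\tau$ has an earlier parent $\tau^x\in Q$ and the step is listed, witnessed or \emph{copied}. The last term means that $x$ is a vertex of an earlier facet of $Q$. A derivation stays valid when other facets are solved.

We maintain a partition of $c\setminus S$ into \emph{blocks}. Each block has a nonempty \emph{core}, from every element of which it has a derivation. Initially all blocks are singletons. Let $\tau$ lie in the core $A$ of a block $Q$, and let $\tau^x\notin A$. A \emph{move} is available if the step from $\tau^x$ to $\tau$ is listed or witnessed, or if $\tau^x$ lies in a block $Q'\ne Q$ with $x\in V(Q')$. The move is as follows.
\begin{enumerate}
\item If $\tau^x\in S$, solve $Q$ by its derivation from $\tau$, giving $\tau$ the parent $\tau^x$.
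\item If $\tau^x\in Q$, add $\tau^x$ to $A$. Its derivation is that from $\tau$, with $\tau^x$ moved to the front.
\item If $\tau^x$ lies in another block $Q'$, merge $Q$ into $Q'$ and keep the core of $Q'$. The union is derived by deriving $Q'$ and then deriving $Q$ from $\tau$.
\end{enumerate}
To \emph{seed} a block is to solve it by a derivation from an element of its core. That element is called a \emph{seed}, and its parent is a neighbour in $S_0$. Any block which reaches size at least $N$ is seeded at once. This creates at most $m/N$ seeds, and every derivation has fewer than $2N$ facets.

\begin{lemma}\label{lem:seeds}
All facets can be solved so that $|S_0|$ plus the number of seeds is at most $3C_1m(\ln d)^2/d$.
\end{lemma}

\begin{proof}
Make moves until none is available, and consider a block $Q$ with core $A$. Since $Q$ is connected and $|Q|<N$, its facets have at least $d+2-N$ common vertices. The set $A$ is not ripe. Otherwise Proposition \ref{prop:list}, applied to a minimal ripe subset, gives $\rho\in A$ and a common vertex $x$ of $Q$ such that the step from $\rho^x\notin Q$ to $\rho$ is listed.

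So $A$ is $y$-closed for fewer than $d/2$ vertices $y$. For at least $d/3$ common vertices $y$ of $Q$, therefore, a $y$-arc enters $A$, with head $\tau_y$ say. No move is available, so this arc has level $0$ and the facet $\psi_y=(\tau_y)^y$ is unsolved. As $y\notin\psi_y$, it lies in a block other than $Q$; we say that $Q$ \emph{points to} that block. Different $y$ give different blocks. Indeed $y\in\psi_{y'}$ for $y'\ne y$, so if $\psi_y$ and $\psi_{y'}$ shared a block, the step from $\psi_y$ to $\tau_y$ would give a move. Thus $Q$ points to at least $d/3$ blocks. Seeding any one of them turns an arc entering $A$ into a witnessed step.

Let $M$ be the number of blocks. If $M\le m/d$, seed them all. Otherwise, at least $M/2$ blocks have size at most $2m/M$, and some block is pointed to by at least $d/6$ of them. Seed it, charge the cores of those small blocks, and again make moves until none is available. By then each charged core has grown or has ceased to exist. Repeat.

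Cores never shrink, and no new cores are created. Consider the rounds with $m/2^{i+1}<M\le m/2^i$. They involve at most $m/2^i$ cores. A core has at most $2^{i+2}$ elements when charged, so it is charged at most $2^{i+2}$ times. There are hence at most $24m/d$ such rounds, and $0\le i\le\log_2d$. The total in the statement is at most
\[ \frac{9m\ln d}{d}+\frac mN+\frac md+\frac{24m(1+\log_2d)}{d}\le\frac{3C_1m(\ln d)^2}{d}.\qedhere \]
\end{proof}

\subsection{Encoding the chain}

\begin{proposition}\label{prop:code}
For every $m\ge1$ there is a family $\mathcal C_m$ of at most $n^{4C_1m(\ln d)^2/d}$ sets of $m$ facets, determined by $\chi$ and $Y\setminus Y^{(0)}$, such that $c\in\mathcal C_{|c|}$ whenever the assumptions of this section hold.
\end{proposition}

\begin{proof}
The parents define a rooted spanning forest of $G$. We record its shape, for which there are at most $4^m$ choices. We also record the root facets and the advice $\adv_0$. By \eqref{eq:mlarge} and \eqref{eq:advice}, $\|\adv_0\|\le m/d^2$. So the roots and the advice together have at most $O(1)^mn^{2(d+1)m/d^2}$ possibilities. From $\adv_0$, $\chi$ and $Y\setminus Y^{(0)}$ a decoder can compute all lists.

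For each other facet $\tau$, with parent $\tau^x$, we record which vertex of the parent is dropped and which case below applies. This has $O(1)$ possibilities. It remains to specify $x$.
\begin{enumerate}
\item If $\tau\in S_0$ or $\tau$ is a seed, we record $x$ itself.
\item For a listed step, we record the position of $x$ in $\List(\tau-x)$.
\item For a copied step, we record a path of length less than $2N$ in the forest to an earlier facet containing $x$, and the position of $x$ in it. This has $O(1)$ possibilities.
\item For a witnessed step, we record the position of $y$ in the parent, which determines the corner $\phi=\tau-x-y$. This corner has level $0$, so the facets of $c$ through it have fewer than $2\Lambda$ vertices outside $\phi$. Among the first $\lceil2\Lambda\log_2n\rceil+1$ primes there is thus one modulo which $x$ differs from all the other such vertices. We record this prime and the residue of $x$, with $n^{o(1)}$ possibilities. The decoder reads off $x$ once some decoded facet through $\phi$ has a vertex outside $\phi$ with this residue. The facet $\tau^y$ is of this kind.
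\end{enumerate}
The decoder repeatedly decodes any node whose parent is decoded and whose instruction can be carried out. It makes no mistakes. It also never stalls, because the undecoded facet that was solved first can always be decoded.

By Lemma \ref{lem:seeds}, case 1 occurs at most $3C_1m(\ln d)^2/d$ times. Each of the other cases has at most $n^{4/d}$ possibilities. The number of records obeying all these bounds is at most
\[ O(1)^m\,n^{2(d+1)m/d^2}\,n^{4m/d}\,n^{3C_1m(\ln d)^2/d}\le n^{4C_1m(\ln d)^2/d}. \]
Let $\mathcal C_m$ consist of the sets of $m$ facets that the decoder produces from such records.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Take $C_0\ge20C_1$. Let $\mathcal E$ be the event that, for some $m\ge1$, some member of $\mathcal C_m$ has at least $m/4$ facets of colour $0$ and all of these lie in $Y$. Given $\chi$ and $Y\setminus Y^{(0)}$, the families $\mathcal C_m$ are fixed, and the facets of colour $0$ lie in $Y$ independently with probability $n^{-\alpha}$. Hence
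\[ \mathbb P(\mathcal E)\le\sum_{m\ge1}n^{(4C_1-C_0/4)m(\ln d)^2/d}=o(1). \]

Let $\eta$ be the probability that $Y$ is sparse and contains a complex $K$ as in the theorem. For such $Y$, make the choices of Section \ref{sec:structure}, which do not depend on $\chi$. By Lemma \ref{lem:colour}, \eqref{eq:mlarge} and Chernoff's bound, with conditional probability at least $1/2-o(1)$ we have $|E_2|\le m/d^2$ and at least $m/4$ facets of $c$ have colour $0$. If the conclusion of Lemma \ref{lem:X} holds as well, then $c\in\mathcal C_m$ by Proposition \ref{prop:code}, and $\mathcal E$ occurs. Thus $\mathbb P(\mathcal E)\ge\eta/2-o(1)$, so $\eta=o(1)$. Since $Y$ is w.h.p.\ sparse, the theorem follows.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\end{document}
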